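# Nearly sharp bounds on the number of multipliers in separated optimality conditions for composed convex vector problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For problems with $k$ composed convex objectives $f_i\circ F_i$ in $n$ variables, Boţ, Hodrea and Wanka characterized weak efficiency, under a constraint qualification, by conditions each of which involves only one $f_i$, only one $F_i$, or only the constraints. We determine up to one how many real multipliers such separated conditions must share. We assume that the conditions are semialgebraic, or o-minimally definable, on linear data, and that the duals of the cones ordering the values of the $F_i$ have a common dimension $d\ge1$. With $r=\min\{k,n\}$,

$$\Delta=rn-\binom r2-1+\min\{k,n+1\}(d-1)$$

multipliers suffice, and $\Delta-1$ are necessary even for linear problems. For $r\le4$ we find the exact number. If an unbounded integer multiplier is also admitted, we find the exact number for all $k$, $n$ and $d$.

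**MSC:** 90C29, 90C46, 03C64

**Keywords:** multiobjective optimization • composed convex functions • weak efficiency • multipliers • lower bounds

## 1. Introduction

The optimality conditions of Boţ, Hodrea and Wanka [2, Theorem 3.5] take a composed vector problem apart. There is one condition for every outer function $f_i$, one for every inner function $F_i$, and a pair of conditions for the constraints. Apart from the point under examination and its images, only multipliers link these conditions. This suits an application proposed in [2], where the objectives belong to $k$ different decision makers. We ask how far the number of linking multipliers can be reduced if the separation and the constraint qualification are kept.

Later work on composed functions has mainly weakened the hypotheses. Burke, Hoheisel and Nguyen [4] relax monotonicity, and Vielma [15] dispenses with cone convexity. Constraint qualifications can be avoided by using sequences of multipliers [1] or, for conic problems, finite chains of them [9]. These results provide multiplier rules, but do not bound the size of all possible rules from below.

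The closest lower bounds come from mathematical economics. Hurwicz [6] and Mount and Reiter [10] measured a decentralized verification procedure by the dimension of its message space, and our Definition 3.1 adapts their notion. Sato [12] and Tian [14] proved, under regularity assumptions, that Lindahl prices form a smallest message space in economies with public goods. These personalized prices are the counterparts of the multipliers $p_i$ in [2]. Segal [13] showed that verification can be organized through budget sets, and the cones in Theorem 3.2 below are sets of this kind.

For weak efficiency the analogous minimality statement is false. Take scalar inner functions and $k\ge n$. Carathéodory's theorem and rescaling reduce the conditions of [2] to $n^2-1$ linking multipliers. We show that $n(n+1)/2-1$ suffice, and that no semialgebraic or o-minimally definable separated system manages with fewer than $n(n+1)/2-2$. If one unbounded integer may be used as well, the optimal number of real multipliers is $\lfloor n^2/4\rfloor$. To our knowledge these bounds, and their versions for vector-valued inner functions, are new.

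The last figure explains why the main lower bound needs a different method from the usual one. The classical argument exhibits a family of problems no two of which can share a multiplier. It applies equally when an integer is allowed, so here it cannot pass $\lfloor n^2/4\rfloor$. We instead degenerate an arbitrary system until it is invariant under triangular changes of variables, and then show that the problems sharing a multiplier have almost no symmetries. Degeneration to a fixed point of a triangular group is an idea from algebraic geometry, used for lower bounds in [8], for instance. Our description of the symmetries is a version, for linear flows, of the recursive structure of sign-solvable systems [3, 7].

Section 2 collects the tools. Section 3 introduces separated systems and proves the upper and the lower bound. Section 4 treats small dimensions, integer multipliers and the special problems considered in [2].

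## 2. Preliminary notions and tools

We use the notation of [11]. The dual of a cone $K$ is $K^*$, and $\dim K^*$ is the dimension of its span. For a function $h$ finite at $\bar x$, the relation $p\in\partial h(\bar x)$ means $h(x)\ge h(\bar x)+p^T(x-\bar x)$ for all $x$. Equivalently, $h(\bar x)+h^*(p)=p^T\bar x$. The normal cone of a set $\mathcal A$ is $N_{\mathcal A}=\partial\delta_{\mathcal A}$.

A finite family of vectors is a *positive circuit* if it satisfies exactly one nontrivial linear relation up to scaling, and this relation has positive coefficients. Every family that is minimal with $0$ in its convex hull is a positive circuit. For a finite set $J$ we put

$$W_J=\Big\{z\in\mathbb R^J:\sum_{j\in J}z_j=0\Big\}.$$

"Definable" refers to an o-minimal expansion of the real field, the basic example being the semialgebraic sets. We use the following standard facts [5].

- A definable family of nonempty sets has a definable selection.
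- A bounded definable function of $t$ has a limit as $t\to\infty$.
- A definable map is continuous on the cells of a suitable cell decomposition. If its domain is open, it is $C^1$ on a dense open definable subset.
- Dimension is preserved by definable injections and obeys the fibre dimension formula. Definable subsets of $\mathbb R^N$ of dimension less than $N$ are nowhere dense.

**Definition 2.1.** Let $\Theta\subseteq\mathbb R^N$ be open and definable. A *plane field of rank $\rho$* on $\Theta$ is a definable $C^1$ map $D$ from a dense open set $\Omega\subseteq\Theta$ to the Grassmannian of $\rho$-dimensional subspaces of $\mathbb R^N$. A *$D$-curve* is a $C^1$ curve $\gamma$ in $\Omega$, defined on a compact interval, with $\dot\gamma\in D(\gamma)$.

We identify subspaces with their orthogonal projections. Every $v\in D(\theta)$ is the initial velocity of a $D$-curve, obtained by solving $\dot\gamma=D(\gamma)v$ with $\gamma(0)=\theta$.

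**Lemma 2.1.** *Let $(D_t)_{t>0}$ be a definable family of plane fields of rank $\rho$ on $\Theta$, with domains $\Omega_t$. Let $\Omega$ be the set of points having a neighbourhood which lies in $\Omega_t$ for all large $t$ and on which $D_t$ converges uniformly to a $C^1$ map as $t\to\infty$. Then $D=\lim D_t$, with domain $\Omega$, is a plane field of rank $\rho$. Every $D$-curve is the uniform limit of $D_t$-curves as $t\to\infty$.*

**Proof.** The set $\Omega$ is open and definable. We show that it is dense. The set $\{(\theta,t):\theta\in\Theta\setminus\Omega_t\}$ has dimension at most $N$. Hence there is a dense open definable set $\Omega'$ whose points lie in $\Omega_t$ for all but finitely many $t$. The pointwise limit $D$ exists on $\Omega'$, and after shrinking $\Omega'$ it is $C^1$. The function

$$t_0(\theta,\varepsilon)=\inf\{t'>0:\ \theta\in\Omega_t\text{ and }\|D_t(\theta)-D(\theta)\|\le\varepsilon\text{ for all }t>t'\}$$

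is finite and definable on $\Omega'\times(0,\infty)$. By cell decomposition, there are a dense open $\Omega''\subseteq\Omega'$ and a continuous $\varepsilon_0:\Omega''\to(0,\infty)$ such that $t_0$ is continuous for $\theta\in\Omega''$ and $0<\varepsilon<\varepsilon_0(\theta)$. On a closed ball in $\Omega''$, the function $t_0(\cdot,\varepsilon)$ is therefore bounded for each small $\varepsilon$. Thus $\Omega''\subseteq\Omega$.

Let $\gamma$ be a $D$-curve, so that $\dot\gamma=D(\gamma)\dot\gamma$. Solve $\dot\gamma_t=D_t(\gamma_t)\dot\gamma$ with the same initial point. On a compact neighbourhood of the curve, $D$ is Lipschitz and $D_t\to D$ uniformly. By Gronwall's inequality, $\gamma_t$ exists on the whole interval for large $t$ and converges uniformly to $\gamma$. □

## 3. Separated conditions for the composite problem

### 3.1. The setting

Fix $n,k\ge1$ and convex cones $K\subseteq\mathbb R^m$ and $K_i\subseteq\mathbb R^{n_i}$ containing $0$. We assume throughout that

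$$\dim K_i^*=d\ge1,\qquad i=1,\dots,k.$$

This holds, for example, if $n_i=d$ and the $K_i$ are closed and pointed. We write

$$r=\min\{k,n\},\qquad s=\min\{k,n+1\},\qquad \Delta=rn-\binom r2-1+s(d-1).$$

The problem studied in [2] is

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \big(f_1\circ F_1(x),\dots,f_k\circ F_k(x)\big)^T,\qquad \mathcal A=\{x\in X:g(x)\in-K\}.$$

Here $X\subseteq\mathbb R^n$ is convex, $g:\mathbb R^n\to\mathbb R^m$ is $K$-convex, and $F_i:\mathbb R^n\to\mathbb R^{n_i}$ is $K_i$-convex. Each $f_i$ is proper, convex and $K_i$-increasing, with $F_i(\mathcal A)\subseteq\operatorname{dom}f_i$. The constraint qualification is

$$(CQ)\qquad\exists x'\in\operatorname{ri}X:\quad g(x')\in-\operatorname{ri}K,\quad F_i(x')\in\operatorname{ri}(\operatorname{dom}f_i)-\operatorname{ri}K_i\quad(i=1,\dots,k).$$

An *instance* is such a problem satisfying $(CQ)$, together with a point $\bar x\in\mathcal A$. The point is *weakly efficient* if no $x\in\mathcal A$ strictly decreases all the objectives. In subdifferential notation, the result we start from reads as follows.

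**Theorem 3.1 ([2, Theorem 3.5]).** *In every instance, $\bar x$ is weakly efficient if and only if there are $\lambda\in\mathbb R^k_+\setminus\{0\}$, $q\in K^*$ and, for each $i$ with $\lambda_i>0$, vectors $\beta_i\in K_i^*$ and $p_i\in\mathbb R^n$ such that*

$$\beta_i\in\partial f_i(F_i(\bar x)),\quad p_i\in\partial(\beta_i^TF_i)(\bar x),\quad -\sum_{\lambda_i>0}\lambda_ip_i\in\partial(q^Tg+\delta_X)(\bar x),\quad q^Tg(\bar x)=0.$$

The $2k+1$ *blocks* of an instance are $f_1,\dots,f_k$, $F_1,\dots,F_k$ and $(X,g)$. Fix $\kappa\in\operatorname{ri}K$. An instance is *linear* if

$$\bar x=0,\quad f_i(y)=\beta_i^Ty\ \ (\beta_i\in K_i^*),\quad F_i(x)=A_ix,\quad X=\{x:p_0^Tx\le0\},\quad g\equiv-\kappa.$$

All data of this form satisfy the above assumptions, including $(CQ)$.

**Definition 3.1.** A *separated system* consists of a set $M$ of multipliers in some Euclidean space and one test for each block. A test is an arbitrary property of its block, of $\mu\in M$, and of $\bar x,F_1(\bar x),\dots,F_k(\bar x)$. A multiplier *certifies* an instance if all tests are passed.

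The system is *sufficient* if $\bar x$ is weakly efficient in every certified instance. It is *exact* if the converse holds too.

The system is *tame* if $M$ is definable and, on linear instances, the tests are given by definable conditions on $(\beta_i,\mu)$, $(A_i,\mu)$ and $(p_0,\mu)$, respectively. Its *size* is then $\dim M$.

Variables with finitely many values do not contribute to the size. Neither do variables, such as $q$, that can be quantified inside a single test. Theorem 3.1 is an exact tame system of size $k(n+d+1)$.

### 3.2. Optimality conditions with a triangular multiplier

**Lemma 3.1.** *Let $\bar x$ be weakly efficient. Then there are $J\subseteq\{0,\dots,k\}$ with $|J|\le r+1$ and $I:=J\setminus\{0\}\ne\emptyset$, vectors $\beta_i\in K_i^*$ $(i\in I)$ of norm $0$ or $1$, and a positive circuit $(p_j)_{j\in J}$ with the following properties. For $i\in I$, a positive multiple of $\beta_i$ lies in $\partial f_i(F_i(\bar x))$, and $p_i\in\partial(\beta_i^TF_i)(\bar x)$. If $0\in J$, then $p_0\in N_{\mathcal A}(\bar x)\setminus\{0\}$.*

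**Proof.** In Theorem 3.1 put $p_0=-\sum\lambda_ip_i$. For $x\in\mathcal A$ we have $p_0^T(x-\bar x)\le q^Tg(x)\le0$, so $p_0\in N_{\mathcal A}(\bar x)$. The vectors $p_i$, together with $p_0$ if it is nonzero, have $0$ in their convex hull. Take a minimal subfamily with this property, and divide $(\beta_i,p_i)$ by $\|\beta_i\|$ whenever $\beta_i\ne0$. □

Recording the circuit up to positive factors gives a system of size $rn-1+s(d-1)$. The next theorem saves $\binom r2$ further multipliers. Its multipliers are:

- a set $J\subseteq\{0,\dots,k\}$ with $I=J\setminus\{0\}\ne\emptyset$ and $\ell:=|J|-1\le r$;
- vectors $a_j\in\mathbb Z^\ell$, $j\in J$, with $\|a_j\|_\infty\le(n+1)^2$;
- a matrix $C\in\mathbb R^{n\times\ell}$ with zeros above the diagonal, of Frobenius norm $1$ if $\ell\ge1$;
- vectors $\beta_i\in\operatorname{span}K_i^*$, $i\in I$, of norm $0$ or $1$.

For $\ell=0$, every product $Ca_j$ is the zero vector.

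**Theorem 3.2.** *In every instance, $\bar x$ is weakly efficient if and only if there are multipliers as above such that*

*(i) a positive multiple of $\beta_i$ lies in $\partial f_i(F_i(\bar x))$, $i\in I$;*

*(ii) $\partial(\beta_i^TF_i)(\bar x)$ meets $\operatorname{cone}\{C(a_i-a_j):j\in J\}$, $i\in I$;*

*(iii) if $0\in J$, then $N_{\mathcal A}(\bar x)$ meets $\operatorname{conv}\{C(a_0-a_j):j\in I\}$.*

*These conditions form an exact tame system of size at most $\Delta$.*

**Proof.** Assume (i)–(iii). Let $x\in\mathcal A$ and $u=C^T(x-\bar x)$. If $0\in J$, then (iii) gives $a_0^Tu\le a_j^Tu$ for some $j\in I$. So in every case $\max_{j\in J}a_j^Tu$ is attained at some $i\in I$. By (ii), $\beta_i^T(F_i(x)-F_i(\bar x))\ge0$. By (i), $f_i(F_i(x))\ge f_i(F_i(\bar x))$. Hence $\bar x$ is weakly efficient. This argument works for arbitrary $C$ and $a_j$.

Conversely, take the data of Lemma 3.1. If $\ell=0$, the circuit is a zero vector and (i)–(iii) hold. Let $\ell\ge1$, and let $P$ be a matrix whose columns are positive multiples of the $p_j$ and sum to zero. Its row space is $W_J$. Choose a matrix $R$ whose rows are an orthonormal basis of $W_J$, such that for every $\nu\le\ell$ the first $\nu$ rows of $P$ lie in the span of the first $\nu$ rows of $R$. Then $P=CR$, where $C$ has zeros above the diagonal. Rescale $P$ so that $\|C\|=1$.

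Let $w_j$ be the columns of $R$, and let $a_j$ be an integer vector nearest to $(n+1)^2w_j$. Since $\|w_j\|\le1$, the bound on $a_j$ holds. We claim that, for $i\in J$,

$$u\ne0,\quad a_i^Tu=\max_{j\in J}a_j^Tu\quad\Longrightarrow\quad w_i^Tu>0.\tag{1}$$

Indeed, let $\|u\|=1$, $z=R^Tu$ and $\zeta=\max_jz_j\ge0$. As $z$ is a unit vector in $W_J$,

$$1\le\sum_j(\zeta-z_j)^2\le\Big(\sum_j(\zeta-z_j)\Big)^2=(\ell+1)^2\zeta^2.$$

Each rounding error has norm at most $\sqrt\ell/2$. The premise of (1) therefore gives

$$(n+1)^2z_i\ge(n+1)^2\zeta-\sqrt\ell\ge n+1-\sqrt n>0.$$

By (1) and Farkas' lemma, $w_i\in\operatorname{cone}\{a_i-a_j:j\in J\}$. Since $Cw_i$ is a positive multiple of $p_i$, we obtain (ii). Since $p_0\ne0$, we also obtain (iii).

On linear instances the tests are semialgebraic. For fixed $J$ and $(a_j)$, the multipliers form a set of dimension $\ell n-\binom\ell2-1+|I|(d-1)$ if $\ell\ge1$, and $d-1$ if $\ell=0$. Both are at most $\Delta$. □

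### 3.3. Linear flows with a nonnegative coordinate

In this subsection $|J|=\ell+1\ge2$ and $W=W_J$.

**Definition 3.2.** A set $\mathcal G\subseteq GL(W)$ is *compatible* if there are no $z\in W$ and $G_j\in\mathcal G$ $(j\in J)$ with $(G_jz)_j<0$ for all $j\in J$. An endomorphism $\eta$ of $W$ is *admissible* if its eigenvalues are real and $\{e^{t\eta}:t\in\mathbb R\}$ is compatible.

Compatible sets will arise from problems that share a multiplier. For $S\subseteq J$, let $W_S\subseteq W$ consist of the vectors supported in $S$.

**Lemma 3.2.** *Let $\eta$ be admissible. There is a tree of subsets of $J$, with root $J$ and the singletons as leaves, in which each inner node is the disjoint union of at least two children, such that:*

*(a) $W_T$ is $\eta$-invariant for every node $T$;*

*(b) for an inner node $T$, the map induced by $\eta$ on $W_T/\bigoplus_SW_S$, where $S$ runs over the children of $T$, is a scalar $\alpha_T$;*

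*(c) if $T$ has a singleton child, then $\alpha_T$ has an eigenvector with exactly one negative coordinate.*

**Proof.** By admissibility, the closed cones

$$Q_j=\{z\in W:(e^{t\eta}z)_j\ge0\text{ for all }t\in\mathbb R\}$$

cover $W$. Moreover, every $z\ne0$ lies in some $Q_j$ with $z_j>0$. To see this, choose $j_0$ with $z_{j_0}>0$ and $y\in W$ with $y_j<0$ for all $j\ne j_0$. Along a sequence $\varepsilon\downarrow0$, the points $z+\varepsilon y$ lie in one $Q_j$. Then $z\in Q_j$, and either $j=j_0$ or $z_j\ge-\varepsilon y_j>0$.

Let $S$ be a nonempty proper subset of $J$ with $W_S$ invariant, and fix $j_1\in S$. By the preceding observation, the Knaster–Kuratowski–Mazurkiewicz theorem applies to the simplex with vertices $e_j-e_{j_1}$, $j\notin S$. It gives a point of this simplex lying in all $Q_j$, $j\notin S$.

Identify $W/W_S$ with $\mathbb R^{J\setminus S}$. The trajectory of this point in the quotient is nonzero and stays in the nonnegative orthant. As the spectrum is real, the normalized trajectory converges to an eigenvector when $t\to\infty$. We obtain $z^S\in W$, nonnegative and not identically zero outside $S$, and a number $\chi_S$ with

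$$\eta z^S-\chi_Sz^S\in W_S.\tag{2}$$

We build the tree by merging classes of a partition of $J$, starting from the singletons. Suppose there are at least two classes $S$, each with $W_S$ invariant. Draw an arc from $S$ to $S'\ne S$ if $z^S$ does not vanish on $S'$. Every class has an outgoing arc. So there is a strongly connected component $\mathcal S$, with at least two classes, that no arc leaves. Let $T$ be the union of its classes. Then $z^S\in W_T$ for $S\in\mathcal S$.

Summing coordinates over each class identifies $W_T/\bigoplus_{S\in\mathcal S}W_S$ with the zero-sum vectors in $\mathbb R^{\mathcal S}$. The images $\bar z^S$ are the rows of an irreducible matrix with zero row sums and nonnegative off-diagonal entries. By the Perron–Frobenius theorem they form a positive circuit. In particular they span the quotient, so $W_T$ is invariant by (2).

Applying $\eta$ to the relation $\sum c_S\bar z^S=0$ gives $\sum c_S\chi_S\bar z^S=0$. Hence all $\chi_S$, $S\in\mathcal S$, equal one number $\alpha_T$. We make $T$ a node with children $\mathcal S$ and continue until only $J$ remains. For a singleton child $S$ we have $W_S=\{0\}$, so (2) gives (c). □

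A *root subspace* of $W$ is a subspace spanned by vectors of the form $e_i-e_j$. There are finitely many of them. For $\ell\ge2$, call a complete flag $W=U_0\supset U_1\supset\dots\supset U_\ell=\{0\}$ *good* if

- $U_\nu$ is complementary to every root subspace of dimension $\nu$, for every $\nu$;
- every nonzero vector of $U_2$ has at least two negative coordinates.

Good flags form a nonempty open set. Indeed, the first condition is open and dense, and the second is open. To satisfy the second, regard $J$ as a set of integers and take

$$U_2=\Big\{z\in W:\sum_j jz_j=\sum_j j^2z_j=0\Big\}.$$

If $z\in U_2$ is nonnegative outside $j_0$, then $\sum_j(j-j_0)^2z_j=0$ forces $z=0$.

**Lemma 3.3.** *Let $\ell\ge2$. A linear space of admissible endomorphisms that preserve a fixed good flag has dimension at most $2$.*

**Proof.** Let $\eta$ belong to the space, and take its tree. For each node $T$, the space $W_T$ has a complete flag of invariant root subspaces. It is obtained by concatenating such flags for the children and then adding, one at a time, vectors $e_i-e_j$ that join different children. The latter steps preserve invariance by Lemma 3.2(b).

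Let $Y_1\subset\dots\subset Y_\ell=W$ be such a flag. Then $W$ is the direct sum of the invariant lines $Y_\nu\cap U_{\nu-1}$. So $\eta$ is diagonal in one of finitely many bases that do not depend on $\eta$. It now suffices to show that $\eta$ has at most two distinct eigenvalues. Our space is then covered by finitely many subspaces of dimension at most $2$, and hence lies in one of them.

Let $\omega_\nu$ be the eigenvalue of $\eta$ on $U_{\nu-1}/U_\nu$. An invariant root subspace of dimension $\nu$ is mapped isomorphically onto $W/U_\nu$. Consequently,

$$\text{on such a subspace $\eta$ has the eigenvalues }\omega_1,\dots,\omega_\nu,\text{ with multiplicity.}\tag{3}$$

An eigenvector as in Lemma 3.2(c) lies outside $U_2$. Thus

$$\alpha_T\in\{\omega_1,\omega_2\}\quad\text{whenever $T$ has a singleton child.}\tag{4}$$

Every eigenvalue of $\eta$ is one of the $\alpha_T$. If no node has two non-singleton children, (4) finishes the proof.

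Otherwise, descend from the root through inner nodes to the first node $T$ with at least two non-singleton children. Let $S,S'$ be any two of these children. Take an invariant root line $Y'\subseteq W_{S'}$ and a complete flag $\{0\}=Y_0\subset Y_1\subset\cdots$ of invariant root subspaces of $W_S$. By (3), $\eta$ has the same trace on $Y_\nu$ as on $Y_{\nu-1}\oplus Y'$. Its eigenvalue on $Y_\nu/Y_{\nu-1}$ is therefore the one on $Y'$, namely $\omega_1$.

It follows that $\omega_1$ is the only eigenvalue on the sum of the spaces $W_S$ over the children of $T$. This is a root subspace of dimension at least $2$, so $\omega_2=\omega_1$ by (3). Every inner node other than $T$ and its descendants has a singleton child. By (4), all eigenvalues of $\eta$ lie in $\{\omega_1,\alpha_T\}$. □

Call a plane field $D$ on $GL(W)$ *compatible* if the image of every $D$-curve is compatible.

**Proposition 3.1.** *For $\ell\ge2$, a compatible plane field on $GL(W)$ has rank at most $\binom\ell2+2$.*

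**Proof.** Fix a basis of $W$. Let $B$ be the group of upper triangular matrices with positive diagonal. Call a field $D$ with domain $\Omega$ *invariant* under $h\in B$ if $\Omega h=\Omega$ and $D(Gh)=D(G)h$. We first replace the given field by a $B$-invariant compatible field of the same rank $\rho$.

List the positions $(i,j)$, $i\le j$, in order of nonincreasing $j-i$. Let $B_\nu$ consist of the elements of $B$ that agree with the identity outside the first $\nu$ positions. The matrices supported in these positions form an ideal of the triangular algebra, so $B_\nu$ is a normal subgroup of $B$. It is generated by $B_{\nu-1}$ and a one-parameter group of the form

$$h_t=\mathrm{id}+tE_{ij}\quad(t\in\mathbb R)\qquad\text{or}\qquad h_t=\mathrm{id}+(t-1)E_{ii}\quad(t>0),$$

where $E_{ij}$ denotes a matrix unit.

Suppose that $D$ is compatible and $B_{\nu-1}$-invariant. For $t>0$ put

$$D_t(G)=D(Gh_t)h_t^{-1},\qquad G\in\Omega h_t^{-1}.$$

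These fields are compatible, since right multiplication preserves compatibility of sets. They are $B_{\nu-1}$-invariant by normality. Let $D'$ be their limit from Lemma 2.1. It is $B_{\nu-1}$-invariant. It is also compatible, because the strict inequalities in Definition 3.2 would pass from a $D'$-curve to the approximating $D_t$-curves.

For fixed $t'$ and large $t$, the subspace $D_t(Gh_{t'})h_{t'}^{-1}$ equals $D_{t+t'}(G)$ or $D_{tt'}(G)$, according to the form of $h_t$. Hence $D'$, including its domain, is invariant under $h_{t'}$, and so under $B_\nu$. After finitely many steps we reach a $B$-invariant compatible field, again denoted by $D$.

The domain of $D$ is dense, so it contains a point $G$ which maps the flag fixed by $B$ to a good flag. Let

$$\mathfrak h=\{\xi\text{ upper triangular}:G\xi\in D(G)\}.$$

Then $\dim\mathfrak h\ge\rho+\binom{\ell+1}2-\ell^2=\rho-\binom\ell2$. For $\xi\in\mathfrak h$, invariance gives $G\xi e^{t\xi}\in D(Ge^{t\xi})$ for all $t$. So $t\mapsto Ge^{t\xi}$ is a $D$-curve on every compact interval, and $G\xi G^{-1}$ is admissible. Lemma 3.3, applied to $G\mathfrak hG^{-1}$, yields $\dim\mathfrak h\le2$. □

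### 3.4. The lower bound

We construct a family of linear instances for each $0\le\ell\le r$. Put $J=\{1,\dots,\ell+1\}$ if $\ell<k$, and $J=\{0,\dots,k\}$ if $\ell=k$. Then $I=J\setminus\{0\}$ has $\min\{\ell+1,k\}$ elements. Let $W=W_J$, identify $\mathbb R^n$ with $W\times\mathbb R^{n-\ell}$, and write $x=(x',x'')$.

The parameter set $\Theta$ consists of all $\theta=(G,Z,b)$, where $G\in GL(W)$, the map $Z:\mathbb R^{n-\ell}\to W$ is linear, and $b=(b_i)_{i\in I}$ with $b_i\in(0,\infty)^{d-1}$. Define

$$p_j^Tx=\big(G(x'+Zx'')\big)_j,\qquad j\in J.$$

These vectors form a positive circuit with sum zero. Their span $L_Z$ is the annihilator of $\{x:x'+Zx''=0\}$, and so it determines $Z$. If $0\notin J$, put $p_0=0$.

Choose a basis $\beta_i^0,\dots,\beta_i^{d-1}\in K_i^*$ of $\operatorname{span}K_i^*$, and put $\beta_i(c)=\beta_i^0+\sum_{\nu\ge1}c_\nu\beta_i^\nu$. Let $v_i\in\mathbb R^n$ be vectors, specified below as functions of $\theta$. For $i\in I$, take $f_i(y)=\beta_i(b_i)^Ty$, and define $A_i$ by

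$$A_i^T\beta_i(c)=p_i+\big(b_i^T(c-b_i)\big)v_i\quad\text{for all }c\in\mathbb R^{d-1},\qquad A_i^T=0\text{ on }(K_i^*)^\perp.\tag{5}$$

For $i\in\{1,\dots,k\}\setminus I$, use the same formulae with $(b_i,p_i,v_i)=(b_1,p_1,v_1)$. These objectives are copies of the first one.

We have defined a linear instance $P(\theta)$ with $f_i\circ F_i(x)=p_i^Tx$. Since $\sum_{j\in J}p_j=0$, the origin is weakly efficient.

**Lemma 3.4.** *Consider a separated system that is sufficient on linear instances. Let $\Theta_\mu$ be the set of $\theta$ for which a given multiplier $\mu$ certifies $P(\theta)$, and let $\theta,\theta'\in\Theta_\mu$.*

*(a) $Z=Z'$.*

*(b) If $\ell\ge1$, the $G$-components of the elements of $\Theta_\mu$ form a compatible set.*

*(c) If $\ell\ge1$ and the family is defined with $v_i=tp_i$ for a fixed $t>0$, then $\|b_i-b_i'\|^2\le2/t$ for $i\in I$.*

*(d) If $\ell<n$ and the family is defined with $v_i^Tx$ equal to the last coordinate of $x''$, then $b=b'$.*

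**Proof.** In linear instances $\bar x$ and all $F_i(\bar x)$ vanish. Hence $\mu$ certifies every instance assembled from blocks of the $P(\theta)$, $\theta\in\Theta_\mu$. Whenever we exchange a block of the first objective, we do the same for its copies. Let $\tilde p_j$, $j\in J$, be the resulting objective and constraint vectors. Sufficiency implies that

$$\text{no $x$ satisfies }\tilde p_j^Tx<0\text{ for all }j\in J.\tag{6}$$

In particular, the $\tilde p_j$ are linearly dependent.

(a) Take the $j$th objective, or the constraint if $j=0$, from $\theta'$, and everything else from $\theta$. The unchanged vectors form a basis of $L_Z$, so $p_j'\in L_Z$. This holds for all $j\in J$, whence $L_{Z'}=L_Z$.

(b) For each $j\in J$, take the $j$th objective or the constraint from an arbitrary element of $\Theta_\mu$, and apply (6) with $x''=0$.

(c) Take $f_i$ from $\theta'$ and everything else from $\theta$. By (5), $\tilde p_i=(1+tb_i^T(b_i'-b_i))p_i$. There is an $x$ with $p_j^Tx<0$ for all $j\in J\setminus\{i\}$, and then $p_i^Tx>0$. So (6) gives $1+tb_i^T(b_i'-b_i)\ge0$. Interchange $\theta$ and $\theta'$ and add the two inequalities.

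(d) Make the same exchange. Since $v_i\notin L_Z$, linear dependence forces $b_i^T(b_i'-b_i)=0$. Adding the symmetric equation gives $\|b_i-b_i'\|^2=0$. □

**Theorem 3.3.** *Every tame separated system that is exact on linear instances has size at least $\Delta-1$. If $r=1$, its size is at least $\Delta$.*

**Proof.** Use the family with $\ell=r$ and $v_i=tp_i$, $t>0$. Here $\dim\Theta=rn+s(d-1)$. Put $\rho=\dim\Theta-\dim M$. If $\rho\le0$, there is nothing to prove.

Select, definably in $(t,\theta)$, a multiplier $\mu_t(\theta)$ that certifies the corresponding instance. Where $\mu_t$ is $C^1$, its derivative has rank at most $\dim M$. Otherwise $\mu_t$ would be injective on a small affine disc of dimension $\dim M+1$. We may therefore select, definably in $(t,\theta)$, a $\rho$-dimensional subspace $D_t(\theta)$ of the kernel of this derivative. Restrict $D_t$ to the points near which both $\mu_t$ and $D_t$ are $C^1$. We obtain a definable family of plane fields on $\Theta$, and $\mu_t$ is constant on every $D_t$-curve.

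Let $D$ be the limit field from Lemma 2.1. By Lemma 3.4(a)–(c), both $Z$ and $b$ are constant on every $D$-curve, and the $G$-components of the curve form a compatible set. In particular, $D$ is tangent to the factor $GL(W)$.

By the fibre dimension formula, there is a pair $(Z,b)$ such that the domain of $D$ meets $GL(W)\times\{(Z,b)\}$ in a dense subset. On this slice, $D$ is a compatible plane field of rank $\rho$. For $r\ge2$, Proposition 3.1 gives

$$\dim M=\dim\Theta-\rho\ge rn+s(d-1)-\binom r2-2=\Delta-1.$$

For $r=1$ we have $\rho\le\dim GL(W)=1$, which gives $\dim M\ge\Delta$. □

**Remark 3.1.** If $k\le n+1$, the proof of Theorem 3.3 uses no copies of objectives. In that case Theorems 3.2 and 3.3 hold with the same proofs for unequal dimensions $d_i=\dim K_i^*\ge1$, with $\sum_i(d_i-1)$ in place of $s(d-1)$.

## 4. Special cases and a variant

### 4.1. At most four objectives or at most four variables

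For $r=1$ the least size is $\Delta$, by Theorems 3.2 and 3.3. In the next three cases the bound $\Delta-1$ is attained.

**Theorem 4.1.** *If $2\le r\le4$, the least size of an exact tame system is $\Delta-1$.*

**Proof.** For a space $L$ of dimension $\ell$ and a set $J$ with $\ell+1$ elements, we define recursively certain families $(V_j)_{j\in J}$ of cones in $L$, called *boxes*. Quotients are identified with orthogonal complements in $\mathbb R^n$. For $\ell=0$ the single cone is $\{0\}$.

For $\ell\ge1$, fix a nonzero linear form $\varphi$ on $L$, depending semialgebraically on $L$. Choose

- a partition of $J$ into nonempty sets $J_+$ and $J_-$;
- subspaces $L_\pm\subseteq L$ of dimensions $|J_\pm|$, meeting in a line $L_0$ on which $\varphi\ne0$;
- boxes $(V_j')_{j\in J_\pm}$ in $L_\pm/L_0$.

For $j\in J_\pm$ put $V_j=\{p\in L_\pm:\pm\varphi(p)\ge0,\ p+L_0\in V_j'\}$.

If $p_j\in V_j$ for all $j$, then $0\in\operatorname{conv}\{p_j:j\in J\}$. Indeed, by induction there are convex combinations $y_\pm\in L_0$ of the vectors indexed by $J_\pm$. They satisfy $\pm\varphi(y_\pm)\ge0$, so $0$ lies between them.

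Conversely, every positive circuit spanning $L$ lies in a box. Take $J_+=\{j:\varphi(p_j)>0\}$, and let $L_\pm$ be the spans of the two subfamilies. If $\sum_j\lambda_jp_j=0$ is the positive relation, then $L_0$ is spanned by $\sum_{j\in J_+}\lambda_jp_j$. The images of the subfamilies in $L_\pm/L_0$ are positive circuits, so induction applies.

For fixed $L$, the boxes are parametrized by a semialgebraic set of dimension at most $c_\ell$, where

$$c_0=0,\qquad c_\ell=\max_{\substack{a,b\ge0\\a+b=\ell-1}}\{\ell-1+2ab+c_a+c_b\}.$$

Thus $(c_1,c_2,c_3,c_4)=(0,1,4,8)$, and $c_\ell=\binom{\ell+1}2-2$ for $2\le\ell\le4$.

In Theorem 3.2, replace $C$ and $(a_j)$ by an $\ell$-dimensional subspace $L\subseteq\mathbb R^n$ and a box in $L$. Keep (i), require that $\partial(\beta_i^TF_i)(\bar x)$ meet $V_i$, and, if $0\in J$, that $N_{\mathcal A}(\bar x)$ meet $V_0\setminus\{0\}$.

These conditions are necessary by Lemma 3.1. If they hold, some convex combination of the vectors $p_j$ that they provide vanishes. It has a positive coefficient in $I$, because $p_0\ne0$ when $0\in J$. A feasible $x$ decreasing all objectives would satisfy $p_i^T(x-\bar x)<0$ for $i\in I$, and $p_0^T(x-\bar x)\le0$ if $0\in J$, which is impossible.

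The system is tame. Since $n\ge r\ge2$, its size is at most

$$\max_{0\le\ell\le r}\{\ell(n-\ell)+c_\ell\}+s(d-1)=\Delta-1.$$

Theorem 3.3 gives the opposite inequality. □

### 4.2. An unbounded integer multiplier

A *countable system* is a sequence of sufficient tame systems such that every instance with weakly efficient $\bar x$ is certified in at least one of them. The index plays the role of an integer multiplier. The *size* is the supremum of the sizes of the members.

**Theorem 4.2.** *The least size of a countable system is*

$$\Delta_\infty=\max_{0\le\ell\le\min\{k,n-1\}}\big\{\ell(n-\ell)+\min\{\ell+1,k\}(d-1)\big\}.$$

**Proof.** The lower bound is the classical injectivity argument of [6, 10]. Fix $\ell\le\min\{k,n-1\}$, and use the family of Lemma 3.4(d) with $G=\mathrm{id}$. The parameters $(Z,b)$ fill an open set of dimension $\ell(n-\ell)+\min\{\ell+1,k\}(d-1)$. By Baire's theorem, one member of the sequence certifies a definable subset of full dimension. A definable selection of multipliers on that subset is injective by Lemma 3.4(a) and (d). So this member has at least that size.

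For the upper bound we modify the multipliers constructed in the proof of Theorem 3.2. For $\ell\ge1$, write $C=\Gamma H$, where $H$ is an invertible $\ell\times\ell$ submatrix of $C$. Then $\Gamma$ contains the identity matrix in the corresponding rows. Implication (1) remains true with $(Ha_j,Hw_j)$ in place of $(a_j,w_j)$. By compactness of the unit sphere, it survives replacing the $Ha_j$ by nearby rational vectors. Clear denominators and call the resulting integer vectors $a_j$ again. Conditions (i)–(iii) now hold with $\Gamma$ in place of $C$.

There are countably many choices of $J$, of the rows and of $(a_j)$. Each gives a sufficient tame system of size $\ell(n-\ell)+|I|(d-1)$. For $\ell<n$, including $\ell=0$, this is at most $\Delta_\infty$.

For $\ell=n$ we have $\Gamma=\mathrm{id}$, and we also eliminate the $\beta_i$. Put $E_i=\{u:a_i^Tu=\max_ja_j^Tu\}$. By (1), there is $\varepsilon>0$ with

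$$\beta_i^T\big(F_i(\bar x+u)-F_i(\bar x)\big)\ge p_i^Tu\ge\varepsilon\|u\|,\qquad u\in E_i.$$

The functions $(\beta_i^\nu)^TF_i$ are finite and convex, hence Lipschitz on bounded sets. So $\beta_i$ lies in a ball with rational centre and radius whose intersection $O_i$ with $\operatorname{span}K_i^*$ satisfies

$$\beta^T\big(F_i(\bar x+u)-F_i(\bar x)\big)\ge0\qquad(\beta\in O_i,\ u\in E_i,\ \|u\|\le1).\tag{7}$$

Replace (ii) by (7), and (i) by the requirement that a positive multiple of some $\beta\in O_i$ lie in $\partial f_i(F_i(\bar x))$. By convexity of $f_i\circ F_i$, these two tests imply that $\bar x$ minimizes $f_i\circ F_i$ on $\bar x+E_i$. By (iii), the sets $\bar x+E_i$, $i\in I$, cover $\mathcal A$. Each of the countably many choices of $J$, $(a_j)$ and $(O_i)$ thus gives a sufficient tame system of size $0$. □

### 4.3. Linear inner functions and the ordinary problem

The lower bounds use only linear instances. With $K_i=\{0\}\subseteq\mathbb R^d$, all the bounds therefore hold for objectives $f_i(A_ix)$, the case treated in [2, Section 4.1].

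For the ordinary problem with finite convex objectives $F_i$, take $n_i=1$, $K_i=\mathbb R_+$ and $f_i(y)=y$. Then $d=1$, and with $\beta_i^0=1$ the families of Section 3.4 stay within this class. We obtain the following statement.

**Corollary 4.1.** *Consider problems with $k\ge n$ finite convex objectives on $\mathbb R^n$ that satisfy $(CQ)$. The least size of an exact tame system is $n(n+1)/2-2$ or $n(n+1)/2-1$, and it is the former for $2\le n\le4$. The least size of a countable system is $\lfloor n^2/4\rfloor$.*

## 5. Conclusions

Under the constraint qualification of [2], and for dual cones $K_i^*$ of a common positive dimension, the separated optimality conditions for weak efficiency can be shortened by $\binom r2$ multipliers beyond the reduction given by Carathéodory's theorem. No tame separated system saves more than one further multiplier, even on linear problems. This last saving is impossible for $r=1$ and possible for $2\le r\le4$. We have not decided whether it is possible for $r\ge5$. With an unbounded integer multiplier, the least size is $\Delta_\infty$ in all dimensions.
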